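# How Long Can an Optimal Trial Be in Anscombe's Model?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Anscombe's model, two treatments are compared sequentially and one of them is then given to the rest of $N$ patients. We ask what share of the patients an optimal trial can enrol when the prior is unrestricted. For Brownian response differences with known variance and known $N$, the answer is an explicit constant $\kappa\approx0.3687$. A design whose expected size exceeds $\kappa N$ at some true effect can be improved at every non-zero effect, and Bayes designs come arbitrarily close to $\kappa N$. In fact, one admissible design, run at zero effect, is stochastically longer than every admissible design run at any effect.

Such a longest design exists for every independent random horizon with $\mathbb E N^{3/2}<\infty$. Its share is at most $0.4476$ if the horizon has non-increasing mean residual life, but can approach one for heavy tails. When a standard treatment is given in parallel with the trial, we obtain an upper bound that is sharp for exponential horizons. Finally, for a known horizon tending to infinity, $\kappa$ is the limiting answer in every one-parameter exponential family, uniformly over priors and over true parameters in a compact set containing the point of no effect.

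## 1 Introduction

Anscombe (1963) proposed to judge a clinical trial by its consequences for all patients who will receive one of the two treatments under study. Jobjörnsson and Christensen (2018), hereafter JC, formulated the continuous-time problem for an arbitrary prior. They also extended it to a random number of patients and to the case where a standard treatment is used outside the trial.

Once the prior is arbitrary, a sponsor who wants a long trial might hope to justify it by a suitable choice of prior. The optimal boundaries are then neither symmetric nor explicit, and the true effect may carry the data along the middle of the continuation region. The present paper determines how long the trial can be made in this way.

We first set up the model, with both extensions of JC included. Patients are enrolled in pairs, one on each of the treatments $A$ and $B$. The difference $\Sigma_t$ between the response sums after $t$ patients is a Brownian motion with drift $\mu$ and known volatility $\sigma$, and $A$ is superior if $\mu>0$. After rescaling we may take $\sigma=1$, so that $W_t=\Sigma_t-\mu t$ is a standard Brownian motion under $\mathbb P^\mu$.

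The horizon $N>0$ is constant or random. It is independent of everything else, its law does not depend on $\mu$, and we assume throughout that $\mathbb E N^{3/2}<\infty$. Put
$$\bar F(t)=\mathbb P(N>t),\qquad f(t)=\mathbb E(N-t)^+=\int_t^\infty \bar F(u)\,du,\qquad T=\sup\{t:f(t)>0\}.$$

A *design* consists of a stopping time $\tau\le T$ and an $\mathcal F_\tau$-measurable decision $D$, with $D=1$ for $A$ and $D=-1$ for $B$. The right-continuous filtration $(\mathcal F_t)$ is generated by $\Sigma$ and by independent auxiliary variables known at time $0$. In particular, a finite mixture of designs is a design. Terms containing the factor $f(\tau)$ are zero when $\tau=\infty$.

For each patient in the trial, $q\ge0$ patients receive $B$ outside it. Anscombe's original model has $q=0$ and a constant $N$. The utility is $\mu\,\mathbb E^\mu[(q+1)(N-\tau)^+D-q(\tau\wedge N)]$. Adding $q\mu\,\mathbb EN$, which is the same for all designs, turns it into
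$$U(\mu)=\mu J(\mu),\qquad J(\mu)=\mathbb E^\mu[f(\tau)\chi],\tag{1.1}$$
where $\chi=p:=1+2q$ if $D=1$ and $\chi=-1$ if $D=-1$. The expected size of the trial is
$$\mathbb E^\mu[\tau\wedge N]=\int_0^T\bar F(t)\,\mathbb P^\mu(\tau>t)\,dt=f(0)-\mathbb E^\mu f(\tau).\tag{1.2}$$

We call a design *dominated* if another design has strictly larger utility at every $\mu\ne0$, and *undominated* otherwise. Admissible designs are undominated. So is every Bayes design for a prior $\nu$ with $0<\int|\mu|\,\nu(d\mu)<\infty$, and all priors below satisfy this condition. The quantity of interest is the *maximal share*
$$\mathcal K=\sup_{\text{undominated designs}}\ \sup_{\mu\in\mathbb R}\ \frac{\mathbb E^\mu[\tau\wedge N]}{\mathbb EN}.$$

Related work is reviewed next. Section 2 bounds the width of the continuation region of an undominated design, and Section 3 converts this into a stochastic bound on its length. The maximal share is computed for a known horizon in Section 4 and for random horizons in Section 5. Section 6 treats discrete time and non-normal responses, and Section 7 is a discussion. Two longer proofs are placed in the appendices.

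### 1.1 Related literature

For non-sequential trials, the share one third goes back to Colton (1963). Kawato and Sakaguchi (2026) recently showed that, in the Gaussian model with the empirically better treatment selected, the fixed sample sizes that are admissible among fixed sample sizes are exactly those up to $N/3$. Our bound is a sequential counterpart, with no restriction on the stopping rule or the final decision.

The sequential problem with a normal prior was solved numerically by Chernoff and Petkau (1981). The constant $c\approx0.7642$ of Section 4 appears there in the behaviour of the boundary near the end of the horizon. Lai, Levin, Robbins and Siegmund (1980) studied procedures that are asymptotically optimal for large $N$. For dichotomous responses, Simons (1986) described an admissible rule that is extremal among *symmetric* Bayes rules, in the sense of having the smallest error probability.

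The closest work in method is that of Brown and Cohen (1981) and Brown, Cohen and Samuel-Cahn (1983). They consider sequential tests with a constant sampling cost and zero-one loss. The second paper proves a sharp bound on the width of the continuation region of an admissible test of a normal mean. The idea that admissibility limits the width is theirs, and Theorem 2.2(i) is its analogue for Anscombe's utility. To our knowledge, the stochastically longest design, the maximal shares and the extension to exponential families are new.

The explicit stopping problems below are solved with martingale majorants, following Shepp (1969) and Beibel and Lerche (1997).

## 2 The width of the continuation region

### 2.1 An auxiliary stopping problem

Let $g(y)=\max(py,-y)$ and define
$$v(t,y)=\sup_\rho\mathbb E\big[f(t+\rho)\,g(y+W_\rho)\big],\qquad \Delta(t,y)=v(t,y)-f(t)g(y)\ge0,\tag{2.1}$$
where $\rho$ ranges over stopping times. No prior enters this problem.

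We have $f(s)|W_s|\le\int_s^\infty\bar F(u)\sup_{r\le u}|W_r|\,du$, and at $s=0$ the right side has finite mean because $\mathbb EN^{3/2}<\infty$. So the reward has an integrable supremum and tends to zero, and $v$ is continuous by dominated convergence. By the general theory (Peskir and Shiryaev 2006, Chapter I), $v(t+s,y+W_s)$ is a supermartingale, and it is optimal to stop when $\Delta$ first vanishes. The supermartingale property holds in any filtration for which $W$ is a Brownian motion, so enlarging the filtration does not increase $v$.

The slopes of $g$ lie in $[-1,p]$ and $f$ is non-increasing. Hence $\Delta(t,\cdot)$ is non-increasing on $[0,\infty)$ and non-decreasing on $(-\infty,0]$. Since $v(t,0)>0$ for $t<T$, it follows that
$$\{y:\Delta(t,y)>0\}=(-b_-(t),\,b_+(t))\tag{2.2}$$
for positive, lower semicontinuous functions $b_\pm$ on $[0,T)$.

These functions are finite. To see this, take $h>0$ with $\bar F(t+h)>0$, and let $\zeta$ be the minimum of $h$ and the exit time of $W$ from $(-1,1)$. We have $\Delta\le v(0,0)$ and $\mathbb P(\rho>\zeta)\le\mathbb E[W_{\rho\wedge\zeta}^2+(\rho\wedge\zeta)/h]$. Thus, for $y>1$, the expectation in (2.1) exceeds $pf(t)y$ by at most
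$$\big\{v(0,0)(1+1/h)-p(y-1)\bar F(t+h)\big\}\,\mathbb E[\rho\wedge\zeta],$$
which is non-positive for large $y$. Negative $y$ is treated in the same way.

We write $w=(b_++b_-)/2$. If $q=0$, then $b_+=b_-=w$.

### 2.2 Stopping early on part of the sample space

The likelihood ratio $\ell_u^\mu=\exp(\mu\Sigma_u-\mu^2u/2)$ is continuously differentiable in $\mu$ as an element of $L^1(\mathbb P^0)$. Its derivative $(\Sigma_u-\mu u)\ell^\mu_u$ has norm at most $\sqrt u$. For bounded $\mathcal F_\tau$-measurable $Y$,
$$\mathbb E^\mu[f(\tau)Y]=\int_0^\infty\bar F(u)\,\mathbb E^0\big[Y\,\mathbb I(\tau\le u)\,\ell_u^\mu\big]\,du .$$
Since $\int\bar F(u)\sqrt u\,du<\infty$, dominated convergence and optional sampling give the score identity
$$\frac{d}{d\mu}\mathbb E^\mu[f(\tau)Y]=\mathbb E^\mu[f(\tau)YW_\tau].\tag{2.3}$$
At each $\mu$, the difference quotients converge uniformly over all $\tau$ and all $|Y|\le p$.

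Fix a design, a time $t<T$, and an event $\Lambda\in\mathcal F_t$ of positive probability contained in $\{\tau>t\}$. The measures $\mathbb P^\mu$ are equivalent on $\mathcal F_t$, so we need not specify $\mu$ here. Put
$$L_\Lambda^+(\mu)=\mathbb E^\mu\big[\mathbb I_\Lambda\,(pf(t)-f(\tau)\chi)\big],\qquad L_\Lambda^-(\mu)=\mathbb E^\mu\big[\mathbb I_\Lambda\,(f(t)+f(\tau)\chi)\big].$$
Both integrands are positive on $\Lambda$, since $f(\tau)<f(t)$ there. If the design is changed on $\Lambda$ so that it stops at time $t$ with $D=\pm1$, its utility changes by $\pm\mu L_\Lambda^\pm(\mu)$.

**Lemma 2.1.** *For all $\mu$,*
$$\begin{aligned}(\log L_\Lambda^+)'(\mu)&\ge y-\mu t-b_+(t)&&\text{if }\Sigma_t\ge y\text{ on }\Lambda,\\(\log L_\Lambda^-)'(\mu)&\le y-\mu t+b_-(t)&&\text{if }\Sigma_t\le y\text{ on }\Lambda.\end{aligned}$$

*Proof.* Let $I=\mathbb E^\mu[\mathbb I_\Lambda f(\tau)\chi\,(W_\tau-W_t)]$. By (2.3),
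$$(L_\Lambda^+)'=\mathbb E^\mu\big[\mathbb I_\Lambda(pf(t)-f(\tau)\chi)W_t\big]-I,\qquad (L_\Lambda^-)'=\mathbb E^\mu\big[\mathbb I_\Lambda(f(t)+f(\tau)\chi)W_t\big]+I.$$
Given $\Lambda$, the process $W_{t+s}-W_t$ is a Brownian motion. Since $\chi x\le g(x)$, we have for every $x$
$$\mathbb E^\mu\big[\mathbb I_\Lambda f(\tau)\chi\,(x+W_\tau-W_t)\big]\le v(t,x)\,\mathbb P^\mu(\Lambda).$$
At $x=b_+(t)$, where $v(t,x)=pf(t)b_+(t)$, this reads $I\le b_+(t)L_\Lambda^+$. At $x=-b_-(t)$ it reads $I\le b_-(t)L_\Lambda^-$. It remains to insert $W_t=\Sigma_t-\mu t$. ∎

Now suppose that $y_2-y_1>2w(t)$ and that both events
$$\Lambda=\{\tau>t,\ \Sigma_t\ge y_2\},\qquad \Lambda'=\{\tau>t,\ \Sigma_t\le y_1\}$$
have positive probability. By the lemma, $L_\Lambda^+/L_{\Lambda'}^-$ is strictly increasing. Choose $\alpha\in(0,1)$ with $\alpha L_\Lambda^+(0)=(1-\alpha)L_{\Lambda'}^-(0)$.

With probability $\alpha$, use the design that stops on $\Lambda$ and selects $A$. Otherwise use the design that stops on $\Lambda'$ and selects $B$. The utility changes by
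$$\mu\big\{\alpha L_\Lambda^+(\mu)-(1-\alpha)L_{\Lambda'}^-(\mu)\big\},\tag{2.4}$$
which is positive for every $\mu\neq0$. The original design is therefore dominated.

### 2.3 General priors

For a Bayes design the region can also be located. Let $\nu$ charge both open half-lines. For $t>0$, the function
$$h_\nu(t,x)=\int\mu\, e^{\mu x-\mu^2t/2}\,\nu(d\mu)$$
of JC increases strictly in $x$ from $-\infty$ to $\infty$. Its zero $\gamma(t)$ is the observed difference at which the posterior mean vanishes.

Suppose that $\Lambda=\{\tau>t,\Sigma_t\ge y\}$ has positive probability for some $y>\gamma(t)+b_+(t)$. By Lemma 2.1, $L_\Lambda^+(\mu)e^{-\mu\gamma(t)+\mu^2t/2}$ is strictly increasing, so
$$\int\mu L_\Lambda^+(\mu)\,\nu(d\mu)>L_\Lambda^+(0)\,h_\nu(t,\gamma(t))=0.$$
Hence the design is not Bayes. The same argument applies below $\gamma(t)-b_-(t)$. Together with (2.4), this establishes

**Theorem 2.2.** *Let $q\geq0$ and $0<t<T$.*

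*(i) For every undominated design there is a closed interval $I_t$ of length $2w(t)$ such that $\Sigma_t\in I_t$ almost surely on $\{\tau>t\}$.*

*(ii) If the design is Bayes for a prior charging both open half-lines, one may take $I_t=[\gamma(t)-b_-(t),\,\gamma(t)+b_+(t)]$.*

## 3 The longest trial

Theorem 2.2 gives no control of how $I_t$ moves with $t$, and none is needed. We use the theorem of Prékopa (1973) that marginals of log-concave functions are log-concave. For distinct $s_1,\dots,s_k\in(0,T)$ it shows that
$$(x,r)\mapsto\mathbb P\big(|W_{s_i}-x_i|\le r\,w(s_i),\ i\le k\big)$$
is log-concave on $\mathbb R^k\times(0,\infty)$. This function is even in $x$, so it is largest at $x=0$, which is the inequality of Anderson (1955).

Fix $0<t<T$ and choose $s_1,s_2,\ldots\in(0,t]$ such that the points $(s_i,w(s_i))$ are dense in the graph of $w$ over $(0,t]$. For an undominated design and any $\mu$,
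$$\mathbb P^\mu(\tau>t)\le\mathbb P\big(W_{s_i}\in I_{s_i}-\mu s_i,\ i\le k\big)\le\mathbb P\big(|W_{s_i}|\le w(s_i),\ i\le k\big).$$
As $k\to\infty$, the right side decreases to $\mathbb P(R_t\le1)$, where $R_t=\sup_{s\le t}|W_s|/w(s)$.

The function $r\mapsto\mathbb P(R_t\le r)$ is log-concave, being a limit of such functions. It is positive on $(0,\infty)$, because $w$ is bounded away from zero on $[0,t]$. It is therefore continuous, and $\mathbb P(R_t=1)=0$. Define
$$\tau^\circ=\inf\{s<T:|W_s|\ge w(s)\}\wedge T.$$
Lower semicontinuity of $w$ gives $\{\tau^\circ>t\}=\{R_t<1\}$, and we arrive at

**Theorem 3.1.** *For every $q\ge0$, every undominated design and every $\mu\in\mathbb R$,*
$$\mathbb P^\mu(\tau>t)\le\mathbb P(\tau^\circ>t),\qquad 0\le t<T.$$

For the converse, let $\tau_y$ be the first time at which $y+\Sigma_s$ leaves $(-b_-(s),b_+(s))$, capped at $T$.

**Theorem 3.2.** *(i) Let $q\geq 0$ and $-b_-(0)<y<b_+(0)$. For small $\varepsilon>0$, let $\tau^\varepsilon$ be the stopping time of a Bayes design for the prior with masses $(1\pm\varepsilon y)/2$ at $\pm\varepsilon$. Then, for $t<T$ and either sign,*
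$$\liminf_{\varepsilon\downarrow0}\mathbb P^{\pm\varepsilon}(\tau^\varepsilon>t)\ge\mathbb P^0(\tau_y>t).$$

*(ii) If $q=0$, the design that stops at $\tau_0$ and selects by the sign of $\Sigma_{\tau_0}$ is admissible. Under $\mathbb P^0$, its stopping time is $\tau^\circ$.*

The proof is in Appendix A. If $b_\pm$ are constant, the choice $y=(b_+-b_-)/2$ also makes $\tau_y=\tau^\circ$ under $\mathbb P^0$. By (1.2) and Fatou's lemma we obtain

**Corollary 3.3.** *In all cases, $\mathcal K\le1-\mathbb Ef(\tau^\circ)/f(0)$. Equality holds if $q=0$ or if $b_\pm$ are constant. In these two cases, $\mathcal K$ is also the supremum over Bayes designs of the share averaged under the design's own prior.*

## 4 A known number of patients

Let $N$ be constant and $q=0$. With $Z$ standard normal, put
$$\Gamma(z)=\mathbb E|z+Z|^3=(z^3+3z)(2\Phi(z)-1)+2(z^2+2)\phi(z).$$
On $(0,\infty)$, the function $z\Gamma'(z)-\Gamma(z)$ increases strictly from a negative value to $\infty$. So $z/\Gamma(z)$ has a unique maximiser $c$, the positive root of
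$$c^3\,(2\Phi(c)-1)=2(1-c^2)\,\phi(c),\qquad c\approx0.7642.\tag{4.1}$$

With $C_0=c/\Gamma(c)$, define $H(s,y)=C_0\,\mathbb E|y+\sqrt s\,Z|^3$. For $s>0$ we have $H(s,y)\ge s|y|$, with equality exactly when $|y|=c\sqrt s$. The process $H(s-r,y+W_r)$, $0\le r\le s$, is a uniformly integrable martingale, so $v(N-s,y)\le H(s,y)$.

If $|y|\le c\sqrt s$, then $|y+W_r|$ meets $c\sqrt{s-r}$ before time $s$ almost surely, and stopping there gives equality. In view of (2.2),
$$v(N-s,y)=u(s,y):=\begin{cases}H(s,y),&|y|\le c\sqrt s,\\ s|y|,&|y|\ge c\sqrt s,\end{cases}\tag{4.2}$$
and $w(t)=c\sqrt{N-t}$. Wald's identity gives $\mathbb E\tau^\circ=\mathbb EW_{\tau^\circ}^2=c^2(N-\mathbb E\tau^\circ)$. Restoring $\sigma$, we have the answer for Anscombe's original model.

**Theorem 4.1.** *Let $N$ be known and $q=0$. At time $t$, an undominated design continues only on an interval of length at most $2c\sigma\sqrt{N-t}$. For every $\mu$ it satisfies*
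$$\mathbb E^\mu\tau\le\kappa N,\qquad \kappa=\frac{c^2}{1+c^2}\approx0.3687.$$
*The bound is attained at $\mu=0$ by the admissible design that stops when $|\Sigma_t|\ge c\sigma\sqrt{N-t}$. It is approached by Bayes designs for symmetric two-point priors.*

For $q>0$, Brownian scaling gives $w(t)=c_q\sqrt{N-t}$ for some finite $c_q$. The same computation then yields $\mathcal K\le c_q^2/(1+c_q^2)<1$.

## 5 A random number of patients

### 5.1 The asymmetric problem with an exponential horizon

Let $N$ be exponential with mean $m$, so that $f(t)=me^{-t/m}$, and put $k=\sqrt{2/m}$. The equations
$$\sinh\alpha=(1+2q)\sinh\beta,\qquad \alpha+\beta=\coth\alpha+\coth\beta\tag{5.1}$$
have a unique positive solution. Indeed, the first makes $\alpha$ an increasing function of $\beta$, and $\alpha+\beta-\coth\alpha-\coth\beta$ then increases from $-\infty$ to $\infty$.

Set $y_+=\coth(\alpha)/k$, $y_-=\coth(\beta)/k$ and
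$$H(y)=\frac{\cosh\big(k(y-y_+)+\alpha\big)}{k\sinh\beta}.$$
By (5.1), this strictly convex function is tangent to $py$ at $y_+$ and to $-y$ at $-y_-$. So $H\ge g$, with equality only at these two points.

Since $e^{-s/m}H(y+W_s)$ is a positive martingale, $v(t,y)\le f(t)H(y)$. On $[-y_-,y_+]$, stopping at the exit time gives equality. Thus $b_\pm\equiv y_\pm$ and $kw=(\alpha+\beta)/2$. As $\mathbb Ee^{-\tau^\circ/m}=1/\cosh(kw)$, Corollary 3.3 gives

**Theorem 5.1.** *For an exponential horizon and every $q\ge0$,*
$$\mathcal K=1-\frac1{\cosh\big((\alpha+\beta)/2\big)}.$$

For $q=0$ we have $\alpha=\beta=z_0$, where $z_0\tanh z_0=1$. Then $z_0\approx1.1997$ and $\mathcal K\approx0.4476$. For $q=1$ and $q=5$, the values are about $0.48$ and $0.59$.

### 5.2 Horizons with non-increasing mean residual life

Let $q=0$ and suppose that $m(t)=f(t)/\bar F(t)$ is non-increasing on $[0,T)$. This covers every horizon with an increasing hazard rate. The function $m$ can only jump upwards, so it is continuous. Put $k(t)=\sqrt{2/m(t)}$.

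For $s<t<T$ we have $f(t)/f(s)=\exp(-\int_s^t dr/m(r))$, and hence
$$e^{-(t-s)/m(t)}\le f(t)/f(s)\le e^{-(t-s)/m(s)}.\tag{5.2}$$
By the upper bound, which extends to $t\geq T$, the value $v(s,\cdot)/f(s)$ is at most the corresponding value for an exponential horizon with mean $m(s)$. Therefore $k(s)w(s)\le z_0$.

By the lower bound, $f(t)\cosh(k(t)W_t)$ is a submartingale, since its conditional mean given $\mathcal F_s$ is
$$f(t)e^{(t-s)/m(t)}\cosh(k(t)W_s)\ge f(s)\cosh(k(s)W_s).$$
Optional sampling gives $f(0)\le\cosh(z_0)\,\mathbb Ef(\tau^\circ\wedge t)$. Letting $t\uparrow T$ proves

**Theorem 5.2.** *If $q=0$ and $N$ has non-increasing mean residual life, then $\mathcal K\le1-1/\cosh z_0\approx0.4476$. Equality holds for exponential horizons.*

### 5.3 The Lomax horizon

Some restriction on the law of $N$ is necessary. Let $q=0$ and $\bar F(t)=(1+t)^{-\omega}$ with $\omega>3/2$, so that $f(t)$ is proportional to $(1+t)^{1-\omega}$. For $a>0$, let
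$$H_a(z)=\mathcal M(a,\tfrac12,z^2/2)\ \propto\ \int_0^\infty x^{2a-1}\cosh(xz)\,e^{-x^2/2}\,dx,$$
where $\mathcal M$ is Kummer's function. The integral shows that $(1+t)^{-a}H_a\big((y+W_t)/\sqrt{1+t}\big)$ is a positive martingale.

Take $a=\omega-3/2$ and argue as in Section 5.1. The square-root boundary is reached almost surely, by the law of the iterated logarithm. We find $w(t)=d_\omega\sqrt{1+t}$, where $d_\omega$ is the unique maximiser of $z/H_{\omega-3/2}(z)$. Optional sampling with $a=\omega-1$ then gives
$$\mathcal K=1-1/H_{\omega-1}(d_\omega).$$

As $\omega\downarrow3/2$, the function $H_{\omega-3/2}\geq1$ tends to $1$ locally uniformly, so $d_\omega\to\infty$. Since $H_{\omega-1}(z)\ge H_{1/2}(z)=e^{z^2/2}$, it follows that $\mathcal K\to1$.

## 6 Discrete time and non-normal responses

Return to a known horizon and $q=0$, but let the responses come from $M$ pairs of patients. The pair differences $X_1,X_2,\dots$ are i.i.d. under $\mathbb P_\theta$, with density $e^{\theta x-\psi(\theta)}$ relative to a fixed law of mean $0$ and variance $1$. The parameter ranges over an open interval $\Theta\ni0$ on which $\psi$ is finite. Normal differences and binary preferences $X_i=\pm1$ are examples.

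A design now has $\tau\in\{0,\dots,M\}$ and utility $\psi'(\theta)\,\mathbb E_\theta[(M-\tau)D]$. It is dominated if another design is strictly better at every $\theta\in\Theta\setminus\{0\}$. Every Bayes design for a prior with $0<\int|\psi'|\,d\nu<\infty$ is undominated.

The central limit theorem alone does not carry Theorem 4.1 over. The prior may depend on $M$ in any way, and the true parameter may have a smaller variance than $\theta=0$. The constant is nevertheless unchanged.

**Theorem 6.1.** *For every compact set $\Theta_0\subset\Theta$ containing $0$,*
$$\lim_{M\to\infty}\ \sup_{\text{undominated designs}}\ \sup_{\theta\in\Theta_0}\ \frac{\mathbb E_\theta\tau}{M}=\kappa.$$
*The limit is the same if the first supremum is restricted to Bayes designs.*

The proof is in Appendix B.

## 7 Discussion

### 7.1 On the auxiliary problem

Problem (2.1) is the limit of the Bayes problem as the prior shrinks to zero effect, so it might be expected to matter only for small effects. Lemma 2.1 explains its wider role. The score $W=\Sigma-\mu t$ is a standard Brownian motion under every $\mathbb P^\mu$. The same stopping problem therefore controls the derivative of $L_\Lambda^\pm$ at every $\mu$, and integrating in $\mu$ compares all effects at once.

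### 7.2 Model applications

Take a known $N$ and $q=0$. A protocol whose expected size exceeds $\kappa N$ at some effect cannot be defended by any prior. Moreover, (2.4) constructs a modification that raises the total expected response at every non-zero effect.

The width condition can exclude much shorter trials. Consider the repeated significance test that, after an initial period, continues while $|\Sigma_t|<1.96\,\sigma\sqrt t$. It is too wide once $1.96^2\,t>c^2(N-t)$. It is thus dominated if allowed to run beyond $0.132N$, whatever decision is taken at the end.

Theorem 2.2(ii) also gives a regulator a rule that needs only one feature of the prior, the observed difference at which the posterior mean is zero. Once the data are more than $c\sigma\sqrt{N-t}$ away from that point, stopping is optimal.

### 7.3 Limitations and further research

For $q>0$, we have determined $\mathcal K$ only for exponential horizons. For other horizons, including a known $N$, we have an upper bound and do not claim that it is sharp. Our conditions are necessary for admissibility and are not claimed to be sufficient.

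All designs considered use balanced allocation and immediately observed response differences. Unknown variances, delayed responses and priors linking the effect to the common response level are not covered. It would also be interesting to find the maximal share when only a fixed number of interim analyses is allowed.

## Appendix A. Proof of Theorem 3.2

**Part (i).** A Bayes design exists, because the Bayes problem is a stopping problem for the reward $f(s)g(\text{posterior mean at }s)$, which is bounded, continuous and tends to zero.

By the uniformity in (2.3), the Bayes utility of an arbitrary design is
$$\frac\varepsilon2\big\{(1+\varepsilon y)J(\varepsilon)-(1-\varepsilon y)J(-\varepsilon)\big\}=\varepsilon^2\big\{\mathbb E^0[f(\tau)\chi\,(y+\Sigma_\tau)]+o(1)\big\},$$
where $o(1)$ is uniform over designs. The supremum of the last expectation over designs is $v(0,y)$. As $\chi x\le g(x)$, it follows that
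$$\mathbb E^0[f(\tau^\varepsilon)g(y+\Sigma_{\tau^\varepsilon})]\to v(0,y).$$

The supermartingale property gives $\mathbb E^0v(\tau^\varepsilon,y+\Sigma_{\tau^\varepsilon})\le v(0,y)$. Hence $\mathbb E^0\Delta(\tau^\varepsilon,y+\Sigma_{\tau^\varepsilon})\to0$.

On $\{\tau_y>t\}$, the random variable $\min_{s\le t}\Delta(s,y+\Sigma_s)$ is positive, and it does not depend on $\varepsilon$. Therefore $\mathbb P^0(\tau^\varepsilon\le t<\tau_y)\to0$. Finally, $\mathbb P^{\pm\varepsilon}$ and $\mathbb P^0$ differ by at most $\varepsilon\sqrt t$ on $\mathcal F_t$.

**Part (ii).** Let $J_0$ belong to the stated design. By (2.3), $J_0'(0)=v(0,0)$, and no design has a larger derivative at $0$. Suppose that $(\tau,D)$ has at least the same utility at every $\mu$. Then $\mu(J-J_0)(\mu)\ge0$, so $J'(0)=v(0,0)$ too. As in part (i), $\mathbb E^0\Delta(\tau,\Sigma_\tau)=0$. Thus, $\mathbb P^0$-almost surely, $\tau\ge\tau_0$, and $D=\operatorname{sgn}\Sigma_\tau$ on $\{\tau<T\}$.

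Suppose that $\Lambda=\{\tau>t,\Sigma_t\ge y\}$ had positive probability for some $y>w(t)$. Lemma 2.1 would give $(L_\Lambda^+)'(0)>0$. Stopping on $\Lambda$ and selecting $A$ would then raise $J'(0)$ above $v(0,0)$, which is impossible. By symmetry, $|\Sigma_t|\le w(t)$ almost surely on $\{\tau>t\}$.

The proof of Theorem 3.1 now gives $\mathbb P^0(\tau>t)\le\mathbb P^0(\tau_0>t)$ for all $t<T$. So $\tau=\tau_0$ almost surely under $\mathbb P^0$. The measures $\mathbb P^\mu$ are equivalent on each $\mathcal F_t$, so the two designs have the same utility. ∎

## Appendix B. Proof of Theorem 6.1

Write $S_n=X_1+\dots+X_n$ and $Y_n=S_n-n\psi'(\theta)$. The objects $\tau^\circ$, $R_t$ and $\Delta$ refer to the Brownian problem with $N=1$ and $q=0$.

**Step 1 (a discrete supermartingale).** The function $u$ in (4.2) is $C^1$ for $s>0$, since $H(s,y)-s|y|$ is non-negative and vanishes on the boundary. Its derivative $u_s$ equals $3C_0\mathbb E|y+\sqrt sZ|$ inside the boundary and $|y|$ outside. Continuity gives $3C_0\mathbb E|c+Z|=c$, so $3C_0<1$.

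Thus $u_s$ is $1$-Lipschitz in $y$, non-decreasing in $s$, and at least $3C_0\mathbb E|Z|\sqrt s$. Also $0\le\frac12u_{yy}\le u_s$ off the boundary.

Fix $a>1$. Choose $\eta>0$ with $[-\eta,\eta]\subset\Theta$ and $\psi''\le a$ on this interval. For $|\theta|\le\eta$, the variable $V=Y_1/a$ is centred, with $\mathbb E_\theta V^2\le1/a$ and $\mathbb E_\theta|V|^3\le C$ for some constant $C$. By Taylor's formula,
$$\mathbb E_\theta u(s,y+V)-u(s,y)\le\mathbb E_\theta\big[V^2(u_s(s,y)+|V|)\big]\le u_s(s,y)/a+C.$$
There is an $s_0$ such that, for all $s\ge s_0$ and all $y$, the right side is at most $u_s(s,y)\le u(s+1,y)-u(s,y)$. Hence, for $|\theta|\le\eta$ and every integer $m\ge1$,
$$u\big(m+s_0-n,\ (y+Y_n)/a\big),\quad 0\le n\le m,\quad\text{is a supermartingale.}\tag{B.1}$$

Take $y=\pm\beta$ with $\beta=ac\sqrt{m+s_0}$. For stopping times $\rho\le m$ we get $\mathbb E_\theta[(m+s_0-\rho)|y+Y_\rho|]\le(m+s_0)\beta$. Since $(m-\rho)/m\le(m+s_0-\rho)/(m+s_0)$, this implies
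$$\mathbb E_\theta\big[(m-\rho)\,|\pm\beta+Y_\rho|\big]\le m\beta.\tag{B.2}$$

**Step 2 (the width).** Let $n<M$ and $m=M-n$. For $\Lambda\in\mathcal F_n$ of positive probability contained in $\{\tau>n\}$, put
$$L_\Lambda^\pm(\theta)=\mathbb E_\theta\big[\mathbb I_\Lambda\,(m\mp(M-\tau)D)\big],\qquad\lambda_\Lambda^\pm(\theta)=\log\frac{L_\Lambda^\pm(\theta)}{L_\Lambda^\pm(0)}.$$
Stopping on $\Lambda$ with $D=\pm1$ changes the utility by $\pm\psi'(\theta)L_\Lambda^\pm(\theta)$.

Suppose that $S_n\ge y$ on $\Lambda$. The proof of Lemma 2.1, with score $Y_\tau$ and with (B.2), gives
$$(\lambda_\Lambda^+)'(\theta)\ge y-n\psi'(\theta)-\beta,\qquad|\theta|\le\eta.$$
For all $\theta$ we have $\mathbb P_\theta(\Lambda)\le L_\Lambda^+(\theta)\le2M\,\mathbb P_\theta(\Lambda)$. Moreover, $\mathbb P_\theta(\Lambda)/\mathbb P_0(\Lambda)$ is at least $e^{\theta y-n\psi(\theta)}$ if $\theta>0$, and at most this if $\theta<0$. Define
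$$\beta_n=ac\sqrt{M-n+s_0}+\eta^{-1}\log2M,\qquad \delta_n(\theta)=\min\{\beta_n|\theta|,\ \log2M\}.$$
Combining the two estimates, and treating $L_\Lambda^-$ likewise, we get for all $\theta\in\Theta\setminus\{0\}$
$$\begin{aligned}\operatorname{sgn}(\theta)\{\lambda_\Lambda^+(\theta)-\theta y+n\psi(\theta)\}&\ge-\delta_n(\theta)&&\text{if }S_n\ge y\text{ on }\Lambda,\\\operatorname{sgn}(\theta)\{\lambda_\Lambda^-(\theta)-\theta y+n\psi(\theta)\}&\le\delta_n(\theta)&&\text{if }S_n\le y\text{ on }\Lambda.\end{aligned}\tag{B.3}$$
The mixture (2.4) now shows that, for an undominated design, $S_n$ lies almost surely on $\{\tau>n\}$ in an interval of length $2\beta_n$.

For the upper bound in the theorem, take any sequence of undominated designs and any $\theta_M\in\Theta_0$. By compactness, it suffices to treat subsequences along which $\theta_M\to\theta^*$.

**Step 3 (the case $\theta^*=0$).** Fix $0<t_1<\dots<t_k=t<1$. The vector $(Y_{\lfloor t_iM\rfloor}/\sqrt M)_{i\le k}$ converges in law to $(W_{t_i})_{i\le k}$. The convergence is uniform over rectangles, since the limit has a continuous distribution function. Step 2 and Anderson's inequality give
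$$\limsup\mathbb P_{\theta_M}(\tau>tM)\le\mathbb P\big(|W_{t_i}|\le ac\sqrt{1-t_i},\ i\le k\big).$$
Let $a\downarrow1$ and then refine the grid. The bound becomes $\mathbb P(\tau^\circ>t)$, and integration over $t$ gives $\limsup\mathbb E_{\theta_M}\tau/M\le\kappa$.

**Step 4 (the case $\theta^*\ne0$).** By reflection we may assume that $\mu^*=\psi'(\theta^*)>0$. Fix $a=2$ and $0<t<1$, and let $n=\lfloor tM/2\rfloor$. We show that $\mathbb P_{\theta_M}(\tau>2n)\to0$, which implies $\mathbb E_{\theta_M}\tau/M\to0$.

If this fails, then by the law of large numbers the event
$$G=\{\tau>2n,\ |S_n-n\mu^*|\le n\mu^*/8,\ |S_{2n}-2n\mu^*|\le n\mu^*/8\}$$
has probability bounded away from zero along a subsequence. Let $y$ be a conditional median of $S_n$ given $G$. By the central limit theorem, $\mathbb P_{\theta_M}(y\le S_n<y+M^{1/4})\to0$. So, for large $M$, each of
$$\begin{gathered}\Lambda_0=\{\tau>n,\ S_n\le y\},\qquad\Lambda_1=\{\tau>n,\ S_n\ge y+M^{1/4}\},\\ \Lambda_2=\{\tau>2n,\ S_{2n}\ge y+n\mu^*/2\}\end{gathered}$$
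has positive probability.

Put $r_i=\lambda_{\Lambda_i}^+-\lambda_{\Lambda_0}^-$ for $i=1,2$. By (B.3), there is a constant $C_1$ such that, with $\delta(\theta)=2\min\{C_1\sqrt M|\theta|,\log2M\}$,
$$\operatorname{sgn}(\theta)\,r_1\ge M^{1/4}|\theta|-\delta,\qquad\operatorname{sgn}(\theta)\,r_2\ge n\mu^*|\theta|/2-n\operatorname{sgn}(\theta)\psi(\theta)-\delta.$$
We have $\psi\ge0$, and $\psi(\theta)\le\mu^*\theta/4$ on some interval $[0,\theta_1]$ with $\theta_1>0$. Hence there is a constant $C_2>0$ such that, for large $M$,
$$\operatorname{sgn}(\theta)\,r_2\ge C_2M|\theta|\qquad\text{for all }\theta\le\theta_1.$$

Let $\pi=M^{-3}$ and $Q=\pi e^{r_1}+(1-\pi)e^{r_2}-1$. For large $M$, the function $Q$ has the sign of $\theta$ on all of $\Theta$:

- If $0<\theta\le\theta_1$, then $Q\ge\pi r_1+(1-\pi)r_2\ge\theta\{(1-\pi)C_2M-2\pi C_1\sqrt M\}>0$.
- If $\theta>\theta_1$, then $Q+1\ge M^{-3}(2M)^{-2}\exp(\theta_1M^{1/4})>1$.
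- If $\theta<0$, put $x=\min\{1,C_2M|\theta|\}$. Then $e^{r_1}-1\le e^\delta\min\{1,\delta\}\le4M^2x$ and $1-e^{r_2}\ge x/2$. Hence $Q\le x\{4/M-(1-\pi)/2\}<0$.

Now mix three designs: one stops on $\Lambda_0$ and selects $B$, and the other two stop on $\Lambda_1$ and $\Lambda_2$ respectively and select $A$. Give them probabilities proportional to
$$1/L_{\Lambda_0}^-(0),\qquad\pi/L_{\Lambda_1}^+(0),\qquad(1-\pi)/L_{\Lambda_2}^+(0).$$
The utility changes by a positive multiple of $\psi'(\theta)\exp(\lambda_{\Lambda_0}^-(\theta))\,Q(\theta)$, which is positive for every $\theta\neq0$. The design is thus dominated, a contradiction.

**Step 5 (the lower bound).** Consider the prior on $\{\pm\varepsilon\}$ with weights proportional to $1/|\psi'(\pm\varepsilon)|$. A Bayes design exists by backward induction, and it maximises
$$\frac{\mathbb E_\varepsilon[(M-\tau)D]-\mathbb E_{-\varepsilon}[(M-\tau)D]}{2\varepsilon}.$$
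For fixed $M$, this tends to $\mathbb E_0[(M-\tau)DS_\tau]$ as $\varepsilon\downarrow0$, uniformly over designs. Choose $\varepsilon$ so small that the error is at most $1$, and let $\tau_M$ be the stopping time of the Bayes design.

Compare it with $\rho_M=\min\{n:|S_n|\ge c\sqrt{M-n}\}$. By Donsker's theorem and $\mathbb P(R_t=1)=0$, the ratio $\rho_M/M$ converges in law to $\tau^\circ$. Since $(M-\rho_M)|S_{\rho_M}|\ge c(M-\rho_M)^{3/2}$, we obtain
$$\liminf M^{-3/2}\,\mathbb E_0\big[(M-\tau_M)|S_{\tau_M}|\big]\ge c\,\mathbb E(1-\tau^\circ)^{3/2}=u(1,0).$$

The function $u(s,\cdot)$ is $s$-Lipschitz and at least $s|y|$, so $u(s,y)\le a\,u(s,y/a)\le a\,u(s+s_0,y/a)$. Applying (B.1) and then letting $a\downarrow1$ gives
$$\limsup M^{-3/2}\,\mathbb E_0\,u(M-\tau_M,S_{\tau_M})\le u(1,0).$$
The last two displays and the scaling of $u$ imply $\mathbb E_0\Delta(\tau_M/M,S_{\tau_M}/\sqrt M)\to0$.

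For $t<1$ and $r<1$, the function $\Delta$ is bounded away from zero on $\{(s,y):s\le t,\ |y|\le rc\sqrt{1-s}\}$. By Donsker's theorem,
$$\liminf\mathbb P_0(\tau_M>tM)\ge\mathbb P(R_t<r).$$
Letting $r\uparrow1$ and integrating over $t$ gives $\liminf\mathbb E_0\tau_M/M\ge\kappa$. ∎
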